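# The complexity of noisy derivative-free line search with a fixed seed

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the multi-line search of the randomized solver `VRDFON` when the directions are fixed first and the objective function and the noise are chosen afterwards. Let $L$ be the Lipschitz constant of the gradient, let the initial gap $\Delta$ be at least a constant times $\varepsilon^2/L$, and let the noise and the fixed initial step size be small enough for gradient accuracy $\varepsilon$. Suppose that the directions come in well-conditioned batches of size $\mathcal O(n)$, as coordinate directions and typical random directions do. With line search parameter $\gamma=L$, we prove that $\mathcal O(n\log^2 n\cdot L\Delta\varepsilon^{-2})$ line searches suffice. Our main result is a matching lower bound for every prescribed sequence of directions that does not concentrate near a single line, for large $n$ and runs of length at most $\exp(n^c)$. The best choice of $\gamma$ lowers the factor $n\log^2n$ to $n\log n$ and no further. Directions drawn independently of the objective need only the factor $n$.

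**Keywords** Noisy derivative-free optimization · line search · derandomization · complexity bound · Whitney extension

## 1 Introduction

We study the derivative-free optimization (DFO) problem
$$\min_{x\in\mathbb R^n} f(x),$$
where only inexact values $\tilde f(x)$ of the smooth function $f$ are available. The aim is to find a point where the unknown gradient $g$ has norm at most $\varepsilon$.

The solver `VRDFON` of Kimiaei [10], like its predecessor `VRBBO` [11], searches along one random line after another. On each line it extrapolates while a step of length $\alpha$ gains more than $\gamma\alpha^2$. The case for random directions is that their complexity bounds are better than the deterministic ones by a factor $n$.

Those bounds hold with high probability for each fixed $f$. Once the seed is fixed, the solver is deterministic, and they leave open the possibility that every seed does badly on some function. We therefore ask:

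*What is the complexity of the multi-line search if the objective function may depend on the directions?*

We show that the loss is logarithmic in $n$. Under the conditions of Corollary 3, which include large $n$ and a subexponential run length, the worst-case number of line searches is of order
$$T_*:=n\Big(\gamma+\frac{L^2\log^2 n}{\gamma}\Big)\frac{\Delta}{\varepsilon^2}.\tag{1}$$

• **Upper bound.** One well-conditioned batch of $\mathcal O(n)$ directions achieves (1) for all functions and all admissible noise at once. With noise level $\omega$, the accuracy $\mathcal O(\sqrt{nL\omega})$ of [10] is reached, and it holds at the final point.

• **Lower bound.** No prescribed sequence satisfying the weak spreading condition (S) below does better, even without noise. The sequence need not be periodic or orthogonal. The hard function agrees with a linear function at every evaluated point, but has a large additional gradient that stays orthogonal to the lines currently being searched.

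Section 2 states the assumptions and reviews earlier work. Section 3 describes the algorithm. Sections 4 and 5 prove the upper and lower bounds, and Section 6 summarizes their scope.

## 2 Preliminaries

Norms are Euclidean and $\log$ is the natural logarithm. As in [10], we assume that

(A1) the gradient $g$ of $f$ is Lipschitz continuous with constant $L$;

(A2) the level set of $f$ at the initial point $x_0$ is compact;

(A3) each computed value satisfies $|\tilde f(x)-f(x)|\le\omega$.

We write $\widehat f:=\min f$, let $\Delta>0$ be an upper bound on $f(x_0)-\widehat f$, and put $\widetilde\Delta:=\Delta+2\omega$.

The directions $p_0,p_1,\dots$ are unit vectors. They are divided into consecutive groups of $m$, called **sweeps**. The upper bound uses the frame condition

(F) in every sweep, $\ \|v\|^2\le\sum_t(v^Tp_t)^2\le B\|v\|^2$ for all $v\in\mathbb R^n$.

Taking traces gives $n\le m\le Bn$. The lower bound uses only the following condition, for a fixed $0<\beta\le1$:

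(S) any $n$ consecutive directions satisfy $\ \sum_t(v^Tp_t)^2\le n^{1-\beta}\|v\|^2$ for all $v\in\mathbb R^n$.

Every sequence satisfies this inequality with $\beta=0$. Condition (F) implies (S) with $\beta=\frac12$ when $n\ge4B^2$. Coordinate directions satisfy (F) with $m=n$ and $B=1$. The random directions of `VRDFON` satisfy it for most seeds.

**Proposition 1** *There is an absolute integer constant $C_0$ with the following property. With probability at least $1-2e^{-n}$, a sweep of $m=C_0n$ independent directions $p=U/\|U\|$, with $U$ uniform in $[-\frac12,\frac12]^n$, satisfies (F) with $B=4C_0$.*

*Proof* By symmetry, $\sqrt n\,p$ is centered and isotropic. Hoeffding's inequality gives $\Pr(\|U\|^2<n/24)\le e^{-n/18}$. Outside this event, condition on all $|U_i|$. For a unit vector $v$, the variable $\sqrt n\,v^Tp$ is then a sum of random signs whose squared coefficients total at most $6$. Since also $|v^Tp|\le1$, we obtain $\Pr(\sqrt n|v^Tp|>z)\le3e^{-z^2/18}$ for all $z>0$.

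By [16, Theorem 4.6.1], an $m\times n$ matrix with independent, centered, isotropic rows obeying this tail bound has all singular values within $C\sqrt n$ of $\sqrt m$, with probability at least $1-2e^{-n}$. Here $C$ is absolute. Take $C_0\ge\max(4,4C^2)$. □

Such a sweep may be reused forever. If new directions are drawn instead, the first $e^{n/2}$ sweeps satisfy (F) with probability at least $1-2e^{-n/2}$. This covers all runs in Corollary 3.

Table 1 lists the closest DFO results.

| method | directions | function evaluations | reference |
|---|---|---|---|
| direct search | positive spanning set | $\mathcal O(n^2\varepsilon^{-2})$ | [5,17] |
| line search | coordinates | bounds with a factor $n^2$ or larger | [4] |
| direct or line search | random, independent of $f$ | $\mathcal O(n\varepsilon^{-2})$ with high probability | [8,10,11] |
| line search, $\gamma=L$ | fixed, satisfying (F) | $\Theta(n\log^2n\cdot\varepsilon^{-2})$ | Corollary 3 |

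Table 1: Nonconvex complexity bounds, omitting $L$ and $\Delta$.

For cyclic coordinate descent on general smooth convex functions, the bounds of Beck & Tetruashvili [2] lose a factor $n$. For quadratics, Oswald [14], Sun & Hong [15], and Li et al. [12] reduce the loss to $\log^2n$ by triangular truncation of the Hessian. Oswald also gives matrices for which a logarithmic loss occurs. Our upper bound has no fixed Hessian to work with, and uses the dyadic decomposition from the Rademacher–Menshov theorem [9]. We know of no earlier logarithmic lower bound that applies to general sequences of directions.

## 3 The multi-line search with fixed directions

The tuning parameters are $\gamma>0$, the expansion factor $\gamma_e>1$, and the initial step size $\delta>0$. We write $\tilde f_t$ for the stored inexact value at $x_t$. A step $\alpha$ along $d$ is **accepted** if
$$\tilde f_t-\tilde f(x_t+\alpha d)>\gamma\alpha^2 .$$

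**Algorithm 1** `FMLS`, **a multi-line search with fixed directions**

Compute $\tilde f_0$. For $t=0,1,\dots$, perform the following line search.

1. Try the step $\delta$ along $d=p_t$. If it is rejected, try it along $d=-p_t$.
2. If both are rejected, set $s_t:=0$ and keep the point and its stored value.
3. Otherwise set $s_t:=\delta$, and replace $s_t$ by $\gamma_es_t$ as long as the step $\gamma_es_t$ along $d$ is accepted. Set $x_{t+1}:=x_t+s_td$ and store the value already computed there.

A sweep is the decrease search `DS` of [10] with $R=1$, $T_0=m$, and $E=\infty$. The scaling of directions used there is absorbed into $\gamma$ and $\delta$. We keep $\delta$ fixed; the analysis in [10] lets it vary only by a constant factor.

Since $f$ is bounded below, every line search terminates, and
$$\tilde f_t-\tilde f_{t+1}\ge\gamma s_t^2,\qquad \gamma\sum_{t\ge0}s_t^2\le\widetilde\Delta.\tag{2}$$

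## 4 Upper bounds

In this section (A1)–(A3) hold. We define
$$\Lambda:=\gamma_e\Big(\gamma+\frac L2\Big),\qquad \nu:=\Big(\gamma+\frac L2\Big)\delta+\frac{2\omega}{\delta},\qquad M:=\Lambda+BL\big(1+\lceil\log_2m\rceil\big).$$

### 4.1 A bound for one line search

We begin with a version of [10, Proposition 5].

**Proposition 2** *Every line search satisfies $|g(x_t)^Tp_t|\le\Lambda s_t+\nu$.*

*Proof* For $d=\pm p_t$ and $\alpha\ge\delta$, (A1) and (A3) give
$$\big|\tilde f_t-\tilde f(x_t+\alpha d)+\alpha g(x_t)^Td\big|\le L\alpha^2/2+2\omega .$$
Thus rejection implies $-g(x_t)^Td\le(\gamma+L/2)\alpha+2\omega/\delta$, and acceptance implies $g(x_t)^Td\le L\alpha/2+2\omega/\delta$. If $s_t=0$, use the two rejections at $\delta$. Otherwise use the acceptance of $s_t$ and the rejection of $\gamma_es_t$. □

For comparison, we record what the standard argument gives when $f$ is fixed before the directions are drawn.

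**Proposition 3** *Let the $p_t$ be independent with $\mathbf E\,p_tp_t^T=I/n$. Suppose that $f$ is fixed and that the noise does not depend on future directions. If $\varepsilon\ge2\nu\sqrt n$, the first index $T$ with $\|g(x_T)\|\le\varepsilon$ satisfies $\mathbf E\,T\le4n\Lambda^2\widetilde\Delta/(\gamma\varepsilon^2)$.*

*Proof* Proposition 2 gives $(g(x_t)^Tp_t)^2\le2\Lambda^2s_t^2+\varepsilon^2/(2n)$. On $\{t<T\}$, the conditional expectation of the left side exceeds $\varepsilon^2/n$. Hence $\Pr(t<T)\le4n\Lambda^2\varepsilon^{-2}\mathbf E s_t^2$. Sum over $t$ and use (2). □

### 4.2 A bound for one sweep

Each direction of a sweep tests the gradient at a different point. The next result shows that this costs only a logarithm.

**Proposition 4** *Assume (F), and let $D$ be the decrease of the stored value in a sweep. Every iterate $x$ of that sweep, including its final point, satisfies*
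$$\|g(x)\|\le M\sqrt{D/\gamma}+\nu\sqrt m.\tag{3}$$

*Proof* Number the iterates of the sweep $x_0,\dots,x_m$. Put $g_t:=g(x_t)$ and $\rho^2:=\sum_{t<m}s_t^2\le D/\gamma$. The upper bound in (F) implies
$$\|x_{t'}-x_t\|^2\le B\sum_{t\le i<t'}s_i^2 .\tag{4}$$
Let $J:=\lceil\log_2m\rceil$ and $t(j):=2^j\lfloor t/2^j\rfloor$. For $t<m$,
$$g_t-g_0=\sum_{j=0}^{J-1}\big(g_{t(j)}-g_{t(j+1)}\big).$$

Fix $j$. The $j$th difference vanishes unless $a+2^j\le t<a+2^{j+1}$ for some multiple $a$ of $2^{j+1}$. For all $t$ in this range it equals the same vector $g_{a+2^j}-g_a$. Therefore (F), (A1), and (4) give
$$\sum_{t<m}\big((g_{t(j)}-g_{t(j+1)})^Tp_t\big)^2\le B\sum_{a:\,a+2^j<m}\|g_{a+2^j}-g_a\|^2\le B^2L^2\rho^2,$$
because the intervals $[a,a+2^j)$ are disjoint.

The lower bound in (F), the triangle inequality in $\mathbb R^m$, and Proposition 2 now yield
$$\|g_0\|\le\Big(\sum_{t<m}(g_0^Tp_t)^2\Big)^{1/2}\le\Lambda\rho+\nu\sqrt m+JBL\rho .$$
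Finally, $\|g_t-g_0\|\le BL\rho$ for $t\le m$ by (4). □

### 4.3 Complexity bounds

**Theorem 1** *Assume (F) and $\varepsilon\ge2\nu\sqrt m$. Stop `FMLS` after the first sweep with $D\le\gamma\varepsilon^2/(4M^2)$. Then the final point satisfies $\|g\|\le\varepsilon$. The number of line searches is*
$$T\le m+\frac{4mM^2\widetilde\Delta}{\gamma\varepsilon^2},$$
*and the number of function evaluations is at most*
$$1+3T+\frac{\widetilde\Delta}{2\gamma\delta^2\log\gamma_e}.$$

*Proof* The gradient bound follows from (3). Every earlier sweep gains more than $\gamma\varepsilon^2/(4M^2)$, and the total gain is at most $\widetilde\Delta$. This bounds $T$.

A failed line search uses two evaluations. One with $s_t=\delta\gamma_e^j$ uses at most $j+3$, and $j\le s_t^2/(2\delta^2\log\gamma_e)$. Now apply (2). □

For $\omega>0$, $\gamma=L$, $\delta=\sqrt{\omega/L}$, and fixed $B$, Theorem 1 gives accuracy $7\sqrt{mL\omega}$ with $\mathcal O(n+\widetilde\Delta\,\omega^{-1}\log^2n)$ evaluations.

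**Corollary 1** *Assume (F) and let $\eta\ge2\omega$. Run without a stopping test, `FMLS` reaches a point with $f-\widehat f\le\eta$ within*

*(i) $1+16M^2r_0^2/(\gamma\eta)$ sweeps if $f$ is convex and $\eta\ge2r_0\nu\sqrt m$, where $r_0>0$ bounds the distance from a minimizer to all points with $f\le f(x_0)+2\omega$;*

*(ii) $1+4M^2(\gamma\mu)^{-1}\max\{0,\log(\widetilde\Delta/\eta)\}$ sweeps if $f$ is $\mu$-strongly convex and $\eta\ge2m\nu^2/\mu$.*

*Proof* Put $a_k:=\tilde f_{km}-\widehat f+\omega\le\widetilde\Delta$. While the gap $f(x_{km})-\widehat f$ exceeds $\eta$, the number $a_k$ lies between this gap and twice this gap.

We have $\|g\|\ge(f-\widehat f)/r_0$ in case (i), and $\|g\|^2\ge2\mu(f-\widehat f)$ in case (ii). In both cases $\|g(x_{km})\|\ge2\nu\sqrt m$, so (3) gives $a_k-a_{k+1}\ge\gamma\|g(x_{km})\|^2/(4M^2)$. Thus each sweep increases $1/a_k$ by at least $\gamma/(16M^2r_0^2)$ in case (i), and multiplies $a_k$ by at most $1-\gamma\mu/(4M^2)$ in case (ii). □

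The argument also applies to the step size rule of Lucidi & Sciandrone [13], which underlies `SDBOX` and needs no knowledge of $L$ or $\varepsilon$.

**Corollary 2** *Let $\omega=0$ and use coordinate directions. Give each coordinate its own initial step, at first equal to $\delta$. Replace it by the accepted step after a success, and multiply it by $\tau\in(0,1)$ after a failure. Then an iterate with $\|g\|\le\varepsilon$ is reached within*
$$\mathcal O\big(T_*+n\log n+n|\log(\gamma\delta^2/\Delta)|\big)$$
*evaluations for $n\ge2$. The constant depends only on $\gamma_e$ and $\tau$.*

*Proof* Let $\delta_{ki}$ and $s_{ki}$ be the initial and accepted steps for coordinate $i$ in sweep $k$. The proof of Proposition 4 gives $\|g(x_{kn})\|^2\le2M^2\sum_i(s_{ki}^2+\delta_{ki}^2)$. Moreover, $\delta_{k+1,i}^2\le\tau^2\delta_{ki}^2+s_{ki}^2$.

Let $k_0\ge0$ be minimal with $n\delta^2\tau^{2k_0}\le\Delta/\gamma$. By (2),
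$$\sum_{k\ge k_0}\sum_i\delta_{ki}^2\le\frac{2\Delta}{\gamma(1-\tau^2)}.$$
Hence $K=k_0+\mathcal O(1+M^2\Delta/(\gamma\varepsilon^2))$ sweeps suffice.

If coordinate $i$ has $j_i$ expansions in these sweeps, then $\delta\gamma_e^{j_i}\tau^K\le\delta_{Ki}\le\max\{\delta,\sqrt{\Delta/\gamma}\}$. This bounds $j_i$, and there are at most $1+3nK+\sum_ij_i$ evaluations. □

## 5 A matching lower bound

We run `FMLS` on a linear function and then change the gradient at all evaluated points without changing the values there. Building a hard function by interpolation along a prescribed run is an established technique; see Drori & Shamir [6]. The new step is the gradient field in Proposition 6.

In this section, $\beta$ and $\gamma_e$ are fixed and $n$ is sufficiently large in terms of them. The positive constants $c,C,c_0,c_1,c_2$ depend only on $\beta$ and $\gamma_e$, and $c,C$ may change from line to line. We take $x_0=0$ and put
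$$b:=\lceil n^{1-\beta/2}\rceil\ge\sqrt n .$$
Let $N\ge2$ be even, with
$$T':=(N+1)b\le2\exp(n^{\beta/4}).\tag{5}$$
For $0\le k\le N$, **block** $k$ consists of the indices $kb\le t<(k+1)b$.

We use Gaussian concentration [3, Theorem 5.6]: a $\lambda$-Lipschitz function of a standard normal vector exceeds its mean by $z>0$ or more with probability at most $e^{-z^2/(2\lambda^2)}$. The same bound holds for deviations below the mean.

### 5.1 An extension result

**Proposition 5** *Let $S\subset\mathbb R^n$ be finite and nonempty, and let $w\in\mathbb R^n$. Suppose that $G:S\to\mathbb R^n$ satisfies*
$$\|G(y)-G(z)\|\le\tfrac L5\|y-z\|,\qquad|G(y)^T(z-y)|\le\tfrac L5\|y-z\|^2\tag{6}$$
*for all $y,z\in S$. Then there is a function $f$ satisfying (A1) and (A2) with $f(y)=w^Ty$ and $g(y)=w+G(y)$ on $S$, and*
$$\widehat f\ge\min_{y\in S}\Big(w^Ty-\frac{\|g(y)\|^2}{2L}\Big).$$

*Proof* We use the following theorem of Azagra et al. [1, Theorem 3.4]. Suppose that data $(f_y,g_y)_{y\in S}$ satisfy
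$$f_z\le f_y+\tfrac12(g_y+g_z)^T(z-y)+\tfrac L4\|z-y\|^2-\tfrac1{4L}\|g_z-g_y\|^2$$
for all $y,z\in S$. Put $\psi(x):=\min_y\{f_y+g_y^T(x-y)+\frac L2\|x-y\|^2\}$. Then
$$f:=\operatorname{conv}\big(\psi+\tfrac L2\|\cdot\|^2\big)-\tfrac L2\|\cdot\|^2$$
interpolates the data and has an $L$-Lipschitz gradient. Here $\operatorname{conv}$ denotes the convex envelope.

Our data satisfy the hypothesis because $\frac15+\frac1{100}\le\frac14$. By the formula, every convex minorant of $\psi$ is a minorant of $f$. The constant $\min\psi$ gives the bound on $\widehat f$. Since $S$ is finite, $\frac L4\|x\|^2$ minus a suitable constant is another convex minorant, which gives (A2). □

### 5.2 A gradient that the line searches do not see

The next result holds for arbitrary directions. It requires only that the path moves away from its past at least as fast as a random walk.

**Proposition 6** *Let $x_{t+1}\in x_t+\mathbb Rp_t$ for $t<T'$. Let $S_k$ be a finite nonempty subset of the union of the lines $x_t+\mathbb Rp_t$ of block $k$. Suppose that, for some $h>0$,*
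$$\operatorname{dist}(S_k,S_l)\ge h\sqrt{b|k-l|}\qquad\text{whenever }|k-l|\ge2.\tag{7}$$
*Then there is a field $G$ on $S:=\bigcup_kS_k$ satisfying (6) and*
$$c_0Lh\sqrt n\log n\le\|G(y)\|\le Lh\sqrt n\log n\qquad(y\in S).$$

*Proof* Let $V_k$ be the span of the directions in block $k$, with $V_k:=\{0\}$ for $k\notin[0,N]$. Let $P_{i,j}$ be the orthogonal projection onto $V_i+\dots+V_j$. With $r_*:=\lfloor n/(8b)\rfloor$, define
$$W_k:=\sum_{r=2}^{r_*}\frac1r\,(I-P_{k-r,k+r}),\qquad H:=\sum_{r=2}^{r_*}\frac1r .$$
Then $\frac\beta4\log n\le H\le\log n$ and $\|W_k\|\le H$. The symmetric matrix $W_k$ annihilates $V_{k-2}+\dots+V_{k+2}$.

*Step 1: choice of a vector.* There is a vector $\xi$ such that, with $\xi_k:=W_k\xi$,

(a) $\|P_{i,j}\xi\|^2\le4b(j-i+1)$ for all $i\le j$;

(b) $\|\xi\|\le2\sqrt n$, and $\|(I-P_{k-r_*,k+r_*})\xi\|\ge\sqrt n/2$ for $0\le k\le N$;

(c) $|\xi_k^T(z-y)|\le\sqrt b\,\|z-y\|$ for $0\le k\le N$ and $y,z\in S$.

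To see this, take $\xi$ standard normal. In (a) it suffices to consider $0\le i\le j\le N$, and each inequality fails with probability at most $e^{-b/2}$. The projections $I-P_{k-r_*,k+r_*}$ have rank at least $n/2$, so each inequality in (b) fails with probability at most $e^{-cn}$.

For (c), every $z-y$ lies in one of at most $(T')^2$ spaces $\operatorname{span}(p_t,p_{t'},x_{t'}-x_t)$. Choose an orthonormal basis in each. For a basis vector $v$, the variable $\xi_k^Tv$ is centered normal with variance at most $H^2$. Its modulus exceeds $\sqrt{b/3}$ with probability at most $2e^{-b/(6H^2)}$.

By (5), the sum of all these probabilities tends to zero.

*Step 2: the vectors $\xi_k$ change slowly.* We claim that
$$\|\xi_k-\xi_l\|\le41\sqrt{b|k-l|}.\tag{8}$$
For $j\ge1$, let $A_k^j$ be the sum of $r^{-1}P_{k-r,k+r}$ over $2^j\le r<2^{j+1}$ with $r\le r_*$. Then $W_k=HI-\sum_jA_k^j$. The weights in $A_k^j$ total at most one, so (a) gives
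$$\|A_k^j\xi\|\le4\sqrt{b\,2^j}.\tag{9}$$

Now fix $k$ and put $U_r:=V_{k+1-r}+\dots+V_{k+r}$. The ranges of $P_{k-r,k+r}$ and $P_{k+1-r,k+1+r}$ both lie between $U_r$ and $U_{r+1}$. Hence
$$X_r:=P_{k+1-r,k+1+r}-P_{k-r,k+r}$$
is a difference of two orthogonal projections onto subspaces of $U_{r+1}\cap U_r^\perp$. If $\Pi_r$ projects onto the latter space, then $X_r\xi$ lies in it and $\|X_r\xi\|\le\|\Pi_r\xi\|$.

These spaces are mutually orthogonal, and for $r<2^{j+1}$ they lie in $U_{2^{j+1}}$. Therefore, by (a),
$$\|(A_{k+1}^j-A_k^j)\xi\|^2\le4^{-j}\sum_{2^j\le r<2^{j+1}}\|\Pi_r\xi\|^2\le16\,b\,2^{-j}.\tag{10}$$

Let $d:=|k-l|$. Using (9) for $2^j\le d$ and (10) for $2^j>d$, we obtain
$$\|\xi_k-\xi_l\|\le\sqrt b\,\Big(8\sum_{2^j\le d}2^{j/2}+4d\sum_{2^j>d}2^{-j/2}\Big)\le\frac{12\sqrt{bd}}{1-2^{-1/2}},$$
which proves (8).

*Step 3: definition of the field.* For odd $k$ and $y\in S_{k-1}\cup S_k\cup S_{k+1}$, put
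$$\Gamma(y):=\xi_{k-1}+\min\Big\{1,\frac{\operatorname{dist}(y,S_{k-1})}{h\sqrt b}\Big\}(\xi_{k+1}-\xi_{k-1}).$$
By (7), this equals $\xi_{k-1}$ on $S_{k-1}$ and $\xi_{k+1}$ on $S_{k+1}$. Also by (7), two such triples overlap only in their common set of even index. So $\Gamma$ is well defined.

For any $k$ and $y\in S_k$, the vector $\Gamma(y)$ is a convex combination of vectors $\xi_i$ with $|i-k|\le1$. In particular, $\|\Gamma(y)-\xi_k\|\le41\sqrt b$.

Let $y\in S_k$ and $z\in S_l$. We distinguish two cases.

Case 1: $|k-l|\le1$. Both points lie in one triple, so (8) gives $\|\Gamma(y)-\Gamma(z)\|\le41\sqrt2\,\|y-z\|/h$. Moreover, $z-y\in V_k+V_l$, and $W_i$ annihilates this space when $|i-k|\le1$. Hence $\Gamma(y)^T(z-y)=0$.

Case 2: $d=|k-l|\ge2$. By (8), (c), and (7),
$$\|\Gamma(y)-\Gamma(z)\|\le41\sqrt b\,(2+\sqrt d)\le\frac{100}h\|y-z\|,\qquad|\Gamma(y)^T(z-y)|\le\frac1h\|y-z\|^2 .$$

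Thus $G:=(Lh/500)\Gamma$ satisfies (6).

Finally, $(I-P_{k-r_*,k+r_*})W_k=H(I-P_{k-r_*,k+r_*})$. So (b) gives $H\sqrt n/2\le\|\xi_k\|\le2H\sqrt n$. For large $n$ it follows that $H\sqrt n/4\le\|\Gamma(y)\|\le3H\sqrt n$. This proves the norm bounds with $c_0=\beta/8000$. □

### 5.3 The run on a linear function

We now find a linear function on which `FMLS` descends slowly and satisfies (7). Some care is needed because, for the larger admissible values of $\delta$, most line searches fail.

**Proposition 7** *Assume (S), and let $u>0$ satisfy $\delta\le u\log n$. There is a vector $w$ with the following properties. Run `FMLS` with exact values on $x\mapsto w^Tx$, and let $S_k$ consist of the points $x_t$ and all trial points of block $k$. Then*

*(i) $\|w\|\le4\gamma\sqrt n\max\{u,\delta\}$;*

*(ii) $w^Ty\ge-5\gamma u^2T'$ for all $y\in\bigcup_kS_k$;*

*(iii) condition (7) holds with $h=c_1u$.*

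*Proof* Let $Z$ be standard normal and $Q(\theta):=\mathbf E[Z^2\mathbf 1_{|Z|>\theta}]$. By continuity, there is $\sigma>0$ with $\sigma^2Q(\delta/\sigma)=u^2$. Put
$$\theta:=\delta/\sigma,\qquad q:=Q(\theta),\qquad\bar\theta:=\max\{1,\theta\},\qquad\kappa:=\log(\sqrt2/q).$$
If $\theta\le1$, then $q\ge\frac12$. If $\theta>1$, then $\sigma<\delta$ and $q>u^2/\delta^2$. The usual normal tail bounds show that $q$ lies between two constant multiples of $\bar\theta e^{-\bar\theta^2/2}$. Consequently,
$$\sigma\le2\max\{u,\delta\}\le2u\log n,\qquad q\ge\log^{-2}n,\qquad\bar\theta\le\log n,\qquad\kappa\le C\bar\theta^2.\tag{11}$$

Take $w:=\gamma\sigma\zeta$ with $\zeta$ a standard normal vector, and put $Z_t:=\zeta^Tp_t$. A step $\alpha$ is accepted exactly when it goes downhill and $\alpha<\sigma|Z_t|$. Thus line search $t$ succeeds exactly when $|Z_t|>\theta$, and then
$$\sigma|Z_t|/\gamma_e\le s_t<\sigma|Z_t|.\tag{12}$$
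For a set $J$ of indices, let $Y_J:=\sum_{t\in J}Z_t^2\mathbf 1_{|Z_t|>\theta}$, and let $P_J$ project onto $\operatorname{span}\{p_t:t\in J\}$.

*Step 1: choice of $\zeta$.* With positive probability, all of the following hold:

(a) $\|\zeta\|\le2\sqrt n$, $\ \max_{t<T'}|Z_t|\le b^{1/3}$, and $Y_{[0,T')}\le4qT'$;

(b) $Y_{\mathcal I}\ge c_2qb$ for every block $\mathcal I$;

(c) $\|P_J\zeta\|^2\le4\kappa|J|+8q|\mathcal I|$ for every interval $\mathcal I\subseteq[0,T')$ with $|\mathcal I|\ge b$ and every $J\subseteq\mathcal I$.

In (a), the first two statements fail with probability $o(1)$ by (5). The third fails with probability at most $\frac14$ by Markov's inequality.

For (b), put $\varphi(z):=\min\{1,\bar\theta\max(0,|z|-\bar\theta)\}$ and $\Phi:=\bar\theta^2\sum_{t\in\mathcal I}\varphi(Z_t)$. Then $\Phi\le Y_{\mathcal I}$, and for a suitable $c_2$,
$$\mathbf E\Phi\ge b\bar\theta^2\Pr(|Z|>\bar\theta+1/\bar\theta)\ge2c_2qb .$$
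By (S) and the Cauchy–Schwarz inequality, $\Phi$ is Lipschitz in $\zeta$ with constant $\bar\theta^3\sqrt{bn^{1-\beta}}$. By (11), a given block violates (b) with probability at most $\exp(-cn^{\beta/2}/\log^{10}n)$.

For (c), we have $\mathbf E\exp(\|P_J\zeta\|^2/4)\le2^{|J|/2}$, and hence
$$\mathbf E\sum_{J\subseteq\mathcal I}\exp\big(\|P_J\zeta\|^2/4-\kappa|J|\big)\le(1+q)^{|\mathcal I|}\le e^{q|\mathcal I|}.$$
The sum exceeds $e^{2q|\mathcal I|}$ with probability at most $e^{-qb}$. Otherwise (c) holds for $\mathcal I$.

By (5), the total failure probability of (b) and (c) is $o(1)$. Fix $\zeta$ satisfying (a)–(c).

*Step 2: proof of (i) and (ii).* Claim (i) follows from (a) and (11). By (12),
$$w^Tx_t\ge-\gamma\sigma^2Y_{[0,T')}\ge-4\gamma u^2T'.$$
Every trial point $y$ of line search $t$ satisfies
$$\|y-x_t\|\le\max\{\delta,\gamma_e\sigma|Z_t|\}\le2\gamma_eu\,b^{1/3}\log n=o(u\sqrt b).\tag{13}$$
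Hence $|w^T(y-x_t)|\le4\gamma_e\gamma u^2b^{2/3}\log^2n\le\gamma u^2b$, which proves (ii).

*Step 3: proof of (iii).* Let $t$ lie in block $k$ and $t'$ in block $k+d$, where $d\ge2$. The interval $\mathcal I:=[t,t')$ contains $d-1$ complete blocks and has at most $(d+1)b$ elements. So (b) gives
$$Y_{\mathcal I}\ge c_2qbd/2,\qquad q|\mathcal I|\le3Y_{\mathcal I}/c_2 .$$

Let $J$ be the set of successful indices in $\mathcal I$. If $\theta>1$, then $\bar\theta^2|J|\le Y_{\mathcal I}$. If $\theta\le1$, then $\bar\theta^2|J|\le|\mathcal I|\le2q|\mathcal I|$. In both cases, (c) and (11) give $\|P_J\zeta\|^2\le CY_{\mathcal I}$.

The vector $x_t-x_{t'}$ lies in the range of $P_J$. By (12),
$$\sigma Y_{\mathcal I}/\gamma_e\le\zeta^T(x_t-x_{t'})\le\|P_J\zeta\|\,\|x_t-x_{t'}\|.$$
Since $\sigma^2q=u^2$, we conclude that $\|x_t-x_{t'}\|\ge cu\sqrt{bd}$. By (13), the same bound holds for trial points with a smaller constant. □

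### 5.4 The complexity bound

**Theorem 2** *For $0<\beta\le1$ and $\gamma_e>1$, there are constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, let the directions satisfy (S), and let $\gamma,L,\varepsilon,\delta>0$. Suppose that*
$$\delta\le\frac{\varepsilon}{(\gamma+L)\sqrt n},\qquad\Delta\ge\frac{C\varepsilon^2}L,$$
*and let $T\le\min\{cT_*,\exp(n^{\beta/4})\}$ be a positive integer. Then there is a function $f$ satisfying (A1), (A2), and $f(x_0)-\widehat f\le\Delta$ such that `FMLS` with exact values has $\|g\|\ge2\varepsilon$ at every point evaluated in its first $T$ line searches.*

*Proof* Put $K:=\max\{1,6/(c_0c_1)\}$. We distinguish two cases.

Case 1: $\gamma\le K^{-1}L\log n$. Let
$$u:=\frac{K\varepsilon}{L\sqrt n\log n}.$$
Then $\delta\le u\log n$ and $\gamma\sqrt n\max\{u,\delta\}\le\varepsilon$. Choose the least even $N\ge2$ with $T'\ge T$. Then $T'\le T+3b$, so (5) holds.

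Proposition 7 gives $w$ with $\|w\|\le4\varepsilon$. Proposition 6, with $h=c_1u$, gives $G$ with $6\varepsilon\le\|G\|\le c_1K\varepsilon$. Let $f$ be the function from Proposition 5.

This function agrees with $w^Tx$ at all points evaluated in the linear run. By induction over the evaluations, the first $T'$ line searches on $f$ coincide with that run. At each evaluated point, $\|g\|=\|w+G\|\ge2\varepsilon$.

It remains to bound the initial gap. Propositions 5 and 7(ii) give
$$f(x_0)-\widehat f\le5\gamma u^2T+15\gamma u^2b+\frac{(4+c_1K)^2\varepsilon^2}{2L}.$$
In the present case $T_*\le2K^2\Delta/(\gamma u^2)$, so the first term is at most $\Delta/2$ for small $c$. Since $\gamma u^2b\le K\varepsilon^2/L$, the other terms total at most $\Delta/2$ for large $C$.

Case 2: $\gamma>K^{-1}L\log n$. Now $\gamma\ge L$ for large $n$, and $T_*\le(1+K^2)n\gamma\Delta/\varepsilon^2$. The matrix $\sum_{t<T}p_tp_t^T$ has trace $T$, so there is a vector $w$ with
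$$\|w\|=2\varepsilon,\qquad\sum_{t<T}(w^Tp_t)^2\le4\varepsilon^2T/n.$$

In the run on $w^Tx$ we have $s_t\le|w^Tp_t|/\gamma$. Hence $w^Tx_t\ge-4\varepsilon^2T/(n\gamma)\ge-\Delta/2$ for $t\le T$ and small $c$. The trial points of line search $t$ lie within $2\gamma_e\varepsilon/L$ of $x_t$.

Apply Proposition 5 to the evaluated points with $G=0$. The resulting function has the same run, has gradient $w$ at all these points, and satisfies
$$f(x_0)-\widehat f\le\Delta/2+(4\gamma_e+2)\varepsilon^2/L\le\Delta.\qquad\square$$

**Corollary 3** *Fix $B$ and $\gamma_e$, and let $n$ be sufficiently large. Assume (F), $\varepsilon\ge2\nu\sqrt m$, $\Delta\ge C\varepsilon^2/L$, and $T_*\le\exp(n^{1/8})$. Over all problems satisfying (A1)–(A3) with initial gap at most $\Delta$, the worst-case number of line searches that `FMLS` needs to reach $\|g\|\le\varepsilon$ is $\Theta(T_*)$. If also $\varepsilon=\mathcal O((\gamma+L)\delta\sqrt n)$, the same holds for function evaluations.*

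*Proof* The condition $\varepsilon\ge2\nu\sqrt m$ implies the bound on $\delta$ in Theorem 2, which applies with $\beta=\frac12$. It also implies $\omega\le\varepsilon^2/(16mL)$, because $\nu^2\ge4L\omega$. Hence $\widetilde\Delta=\mathcal O(\Delta)$, and Theorem 1 gives both upper bounds. □

## 6 Conclusion

Under the conditions of Corollary 3, the multi-line search with fixed directions and $\gamma=L$ needs $\Theta(n\log^2n\cdot L\Delta\varepsilon^{-2})$ line searches. With directions independent of $f$, Proposition 3 gives $\mathcal O(nL\Delta\varepsilon^{-2})$ in expectation. Coordinate directions and a typical fixed seed therefore have the same worst-case order, and both lose far less than the factor $n$ suggested by earlier bounds.

The choice $\gamma=L\log n$ minimizes (1) and gives the factor $n\log n$. In the presence of noise, it raises the accuracy limit in Theorem 1 to order $\sqrt{nL\omega\log n}$. By Theorem 2, no value of $\gamma$ and no prescribed sequence satisfying (S) removes the last logarithm.

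The lower bound concerns prescribed directions and a fixed initial step size. It does not extend to all deterministic methods, since finite-difference methods need only $\mathcal O(n\varepsilon^{-2})$ evaluations [7]. We have not treated sequences violating (S) or runs longer than $\exp(n^{\beta/4})$. Our construction does not preserve convexity, so it does not show that the logarithms in Corollary 1 are necessary for every sequence.
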